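\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{\large When Do Categorization Errors Cancel?\\ Multipliers and Clustered Analogy-Based Expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players sort a continuum of games into $K$ analogy classes so as to minimize their squared prediction error, as in the globally clustered equilibria of Jehiel and Weber (2025). I ask whether their errors survive aggregation. Suppose that the games are smooth, that each has a unique and regular Nash outcome, and that the Nash value of each forecast variable has a density across games. If the multiplier is a contraction, then in every equilibrium the error of the average forecast and the departure from Nash play become negligible \emph{relative to individual errors} as $K$ grows. This holds for any number of populations and in any dimension. In symmetric equilibria of one-dimensional games with strategic substitutes, under further regularity conditions, the departure from Nash play has exact order $K^{-3/2}$, individual errors have order $K^{-1}$, and beliefs are asymptotically uniform around the truth. With strategic complements instead, there is for every $K$ an equilibrium in which everybody makes the same error.

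\noindent\textbf{Keywords}: Analogy-based expectations, K-means clustering, aggregation of errors, quantization.\newline
\textbf{JEL Classification Numbers:} C72, D83, D84
\end{abstract}

\section{Introduction}

Muth (1961) defended rational expectations as a hypothesis about averages. Individuals may err, but their errors matter little for the market provided that they are not strongly correlated. A standard objection is that cognitive errors are systematic. People who simplify the same data by the same method should be expected to make the same mistakes.

Categorical thinking seems to be a clear case for the objection. In the analogy-based expectation equilibrium of Jehiel (2005), a player holds one expectation for a whole class of games. In Jehiel and Weber (2025), henceforth JW, she chooses her $K$ classes by clustering the observed behavior of her opponents. Everybody in a given role sees the same data and solves the same problem. There are no private signals, and nobody is rewarded for being different.

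JW discovered that such players are nevertheless sometimes forced to disagree. In some of their examples partitions are \emph{self-repelling}: if everybody uses one partition, the resulting behavior calls for another. In other examples partitions are \emph{self-attractive}. This leaves open which feature of a game is responsible, how large the disagreement is, and what it does to aggregate behavior. For their model with strategic substitutes and a continuum of games, JW rule out a common interval partition and leave the description of equilibrium as an open task.

This paper shows that, in a broad class of games, equilibrium produces just the disagreement needed for errors to cancel. Throughout, clustering is global and uses the squared Euclidean distance. The main results concern \emph{regular} environments: responses are smooth, each game has a unique and nondegenerate Nash outcome, and the Nash value of each forecast variable has a density across games. The relevant feature of a game is its multiplier $M=(I-W)^{-1}$, where $W$ is the derivative of outcomes with respect to expectations.

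Theorem 1 assumes that $M$ is a contraction, after suitable weighting of the populations. Then in every equilibrium, as categories become fine, the error of the average forecast becomes negligible compared with the error of each individual. So does the departure of aggregate play from Nash play. Mere convergence to Nash play is easy, since all errors shrink. The theorem says that the \emph{share} of the error that is common to a population tends to zero. It allows any number of populations, any dimension, nonlinear best replies and arbitrarily weak strategic interaction.

Theorem 2 goes the other way. When responses derive from a potential that is convex in each population's forecast, there is always an equilibrium in which all members of a population make the same error. The two theorems make the multiplier condition necessary and sufficient in two leading classes of regular one-dimensional environments with nonzero slopes. With one population and monotone best replies, errors cancel in all equilibria exactly when actions are substitutes. With two populations and constant slopes, they cancel exactly when the slopes have opposite signs.

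Theorem 3 describes the cancellation for one population with one-dimensional substitutes. Under Lipschitz and nondegeneracy conditions, aggregate play departs from Nash play by the exact order $K^{-3/2}$, whereas each individual errs by the order $K^{-1}$. In most games the cross-section of beliefs is approximately uniform on an explicit interval centered at the truth. Game by game, the population looks as if it had rational expectations plus idiosyncratic noise.

I then return to the examples of JW. In their linear model with substitutes, for every $K\geq2$, symmetric equilibrium play is unique, solves a convex program, requires a continuum of partitions, and is the limit of a simple learning process. The same model also has an asymmetric equilibrium with a single partition for each role. Self-repulsion in that model therefore depends on the restriction to symmetric equilibria.

Section 2 presents the framework and the three theorems. Section 3 contains the applications and Section 4 concludes. The longer proofs are in the Appendix.

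\subsection{Related Literature}

The solution concept is that of JW. That negative feedback can force agents to use different misspecified models was shown by Branch and Evans (2006), for a list of underparameterized regressions. Hellwig and Veldkamp (2009) relate complementarity in actions to complementarity in information choices. Spiegler and Waizmann (2026) let players choose partitions from noisy samples. In linear games with two feasible partitions, they find a unique symmetric equilibrium and possibly asymmetric ones under substitutes, and multiplicity under complements. The main new element here is the conclusion that, with freely chosen partitions, heterogeneity asymptotically removes the whole common component of the error.

Haltiwanger and Waldman (1985) show that rational agents offset the mistakes of naive ones under substitutes, and Fehr and Tyran (2008) give related experimental evidence. In the present model nobody has rational expectations. Hong, Page and Riolo (2012) study how rewards and information structures affect the diversity of coarse models and the accuracy of their aggregate. Here each agent minimizes her own prediction error, and diversity comes only from the effect of forecasts on the data.

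The tools come from quantization theory. I use the theorem of Zador (1982) and Bucklew and Wise (1982). I also borrow from its proof in Graf and Luschgy (2000) the device of isolating a cube with a few extra prototypes. Randomly shifting a grid is known as dithering (Schuchman, 1964), and the cube-root change of scale in Theorem 3 goes back to Bennett (1948) and Panter and Dite (1951). In that literature the data are exogenous and the designer adds the random shift. Here the data depend on the partitions, and the dispersion of partitions is a consequence of equilibrium.

\section{Theoretical setup}

\subsection{Strategic environment}

A game $\omega$ is drawn from a probability space $(\Omega,\mathcal F,P)$. Its payoffs depend on a parameter $\theta(\omega)$ in a compact metric space $\Theta$. I write $|\cdot|$ for the Euclidean norm, $\|Y\|=(E|Y|^2)^{1/2}$, and $E[Y;A]=E[Y\mathbf 1_A]$.

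There are $n$ populations of mass one. Members of population $i$ forecast a statistic $z_i$ of aggregate play, which lies in a compact convex set $X_i\subset\mathbb R^{d_i}$. The \emph{outcome} is $z=(z_1,\dots,z_n)\in X=\prod_iX_i$. A member of population $j$ who best-responds to the forecast $x_j$ contributes $B_j(\theta,x_j)\in\mathbb R^{d_1+\dots+d_n}$, where $B_j$ is continuous. The outcome is the sum over populations of the average contributions. Common forecasts $x\in X$ thus produce
\[
G(\theta,x)=\sum_jB_j(\theta,x_j),
\]
which is assumed to lie in $X$. A \emph{Nash outcome} is a fixed point of $G(\theta,\cdot)$.

In the two-player games of JW, $z_i$ is the mean action of $i$'s opponent, and
\[
G(\theta,x)=(b_2(\theta,x_2),\,b_1(\theta,x_1)),
\]
where $b_i$ is $i$'s best reply. Symmetric equilibria of symmetric games correspond to $n=1$, with $B=G$ the best reply. I call the case $n=d_1=1$ \emph{scalar}. The framework also covers network games and finite games with perturbed payoffs.

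\begin{definition}
The environment is regular if:

(i) each $B_j$ has a derivative in $x_j$ that is continuous on $\Theta\times X_j$;

(ii) each $\theta$ has a unique Nash outcome $z^*(\theta)$, and $I-W(\theta)$ is invertible, where $W(\theta)=D_xG(\theta,z^*(\theta))$;

(iii) each random variable $z_i^*=z_i^*(\theta(\omega))$ has a density $f_i$ on $\mathbb R^{d_i}$.
\end{definition}

\subsection{Clustered equilibrium}

For a list $C=(\beta_1,\dots,\beta_K)\in X_i^K$ of prototypes, let $Q_C(x)$ be the prototype nearest to $x$, with ties broken by the lowest index. For data $Y:\Omega\to X_i$, let
\[
D_K(Y)=\min_C E\,\dist(Y,C)^2 .
\]
A minimizing list is \emph{optimal for $Y$}. Its analogy classes are the sets of games assigned to the same prototype. Projecting on $X_i$ shows that $D_K(Y)\leq\|q-Y\|^2$ for every $\mathbb R^{d_i}$-valued forecast $q$ with at most $K$ values. The following facts are standard.

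\begin{lemma}\label{basic}
Let $C$ be optimal for $Y$. (i) Each prototype whose class has positive probability is the mean of $Y$ on that class. (ii) Almost surely $Y$ has only one nearest point in $C$. (iii) If $D_K(Y)>0$, all $K$ classes have positive probability.
\end{lemma}

Up to null sets, the classes of optimal lists are therefore exactly the variance-minimizing partitions with at most $K$ classes, and the prototypes are the consistent analogy-based expectations. The globally clustered distributional equilibrium of JW can be written as follows.

\begin{definition}
Given $K_1,\dots,K_n$, an equilibrium consists of a measurable outcome $z:\Omega\to X$ and distributions $\lambda_i$ on $X_i^{K_i}$, such that $\lambda_i$ is carried by the lists optimal for $z_i$ and, almost surely,
\begin{equation}\label{eq}
z=\sum_j\int B_j\big(\theta,Q_C(z_j)\big)\,d\lambda_j(C).
\end{equation}
It is pure if each $\lambda_i$ is a point mass.
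\end{definition}

A routine fixed point argument ensures that the statements below about all equilibria are not vacuous.

\begin{proposition}\label{exist}
An equilibrium exists if the environment is scalar and $B(\theta,\cdot)$ is nonincreasing for all $\theta$. It also exists in any environment in which games carry a payoff-irrelevant label that is uniform on $[0,1]$ and independent of $\theta$.
\end{proposition}

Write $q_i=Q_C(z_i)$ for the forecast of an individual with list $C$, and $\bar q_i=\int q_i\,d\lambda_i$ for the average forecast. Let
\[
e=\bar q-z,\qquad u=\bar q-z^*.
\]
Thus $e$ is the error of the average forecast and $u$ is its departure from Nash expectations. Every member of population $i$ has the same mean squared error, which splits into a common and an idiosyncratic part:
\begin{equation}\label{split}
D_{K_i}(z_i)=\|e_i\|^2+\int\|q_i-\bar q_i\|^2d\lambda_i .
\end{equation}

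\subsection{The multiplier and the cancellation of errors}

In a regular environment, the \emph{multiplier} is $M(\theta)=(I-W(\theta))^{-1}$. To first order $z-z^*=Wu$, so that $u=Me$.

\begin{definition}
A regular environment is dampening if there are continuous weights $w_i:X_i\to(0,\infty)$ such that, almost surely,
\[
|M(\theta)v|_\theta<|v|_\theta\ \text{ for all }v\neq0,
\qquad\text{where }|v|_\theta^2=\sum_iw_i(z_i^*(\theta))\,|v_i|^2 .
\]
\end{definition}

In the scalar case I write $r=W$ for the slope of the best reply at the Nash outcome. Then $M=1/(1-r)$, and the environment is dampening if $r<0$ almost surely.

The typical diameter of a class is $K_i^{-1/d_i}$. Let $h=\max_iK_i^{-1/d_i}$. A sequence of equilibria of a fixed environment is \emph{refining} if $h\to0$ and the ratios $K_i^{-1/d_i}/h$ stay away from zero. With a common $K$ and a common dimension, this just means $K\to\infty$.

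For a finite measure $\nu$ on $\mathbb R^d$, let $D_K(\nu)$ be the infimum of $\int\dist(x,C)^2d\nu$ over sets $C$ of at most $K$ points. Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2) states that there is a constant $\zeta_d\in(0,\infty)$ such that, for every integrable $f\geq0$ with bounded support,
\begin{equation}\label{zador}
K^{2/d}D_K(f\,dx)\longrightarrow Z(f):=\zeta_d\Big(\int f^{d/(d+2)}\Big)^{(d+2)/d}.
\end{equation}

\begin{theorem}\label{main}
In a regular dampening environment, along every refining sequence of equilibria,
\[
\|\bar q-z\|=o(h)\qquad\text{and}\qquad\|z-z^*\|=o(h).
\]
For each $i$, the individual error $D_{K_i}(z_i)$ and the disagreement $\int\|q_i-\bar q_i\|^2d\lambda_i$ are both asymptotic to $Z(f_i)K_i^{-2/d_i}$.
\end{theorem}

In particular, far enough along the sequence no population can share a single partition. Dampening thus implies self-repulsion when categories are fine.

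The intuition is as follows. In each game, the variance of forecasts is the same whichever point their errors are measured from, so
\begin{equation}\label{identity}
\int\big(|q_i-z_i|^2-|q_i-z_i^*|^2\big)d\lambda_i=|e_i|^2-|u_i|^2 .
\end{equation}
The expectation of the left side is at most $D_{K_i}(z_i)-D_{K_i}(z_i^*)$. A priori $z_i$ differs from $z_i^*$ by as much as the size of a class. Such a change can make the data much easier to cluster, by bunching them around prototypes. But it cannot make them appreciably harder to cluster, because a randomly shifted grid performs equally well wherever the data lie. Hence, up to negligible terms, the average forecast is at least as close to the actual outcome as to the Nash outcome: $e$ is no larger than $u$. Dampening says that $u=Me$ is strictly smaller than $e$. Both statements can hold only if $e$ is negligible.

\subsection{Environments in which errors survive}

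Say that the environment has a \emph{convex potential} if there are constants $\kappa_i>0$ and a continuous $\Gamma:\Theta\times X\to\mathbb R$ that, for each $i$ separately, is convex and differentiable in $x_i$ with gradient $\kappa_iG_i(\theta,x)$. Every scalar environment with nondecreasing best replies has one, namely a primitive of $B(\theta,\cdot)$.

\begin{theorem}\label{pure}
(i) An environment with a convex potential has a pure equilibrium for all $K_1,\dots,K_n$.

(ii) In a regular environment in which $W(\theta)$ is almost surely invertible, $\|z-z^*\|/h$ has a positive lower limit along every refining sequence of pure equilibria.
\end{theorem}

Say that \emph{errors always cancel} if $\|z-z^*\|=o(h)$ along every refining sequence.

\begin{corollary}\label{iff}
Consider a regular environment of one of the following two kinds.

(a) It is scalar, best replies are monotone in the same direction for all $\theta$, and $r\neq0$ almost surely.

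(b) It has two players with real actions and best replies $b_i(\theta,x)=\alpha_i(\theta)+r_ix$, where $r_1,r_2$ are nonzero constants.

\noindent Then errors always cancel if and only if the environment is dampening. In case (a) this means strategic substitutes. In case (b) it means $r_1r_2<0$.
\end{corollary}

\textbf{Proof.} In case (a), substitutes give $0<M<1$ almost surely, and complements give a convex potential. In case (b) with $r_1r_2<0$, take $w_i=|r_i|$. The cross terms cancel and
\begin{equation}\label{loop}
|(I-W)v|_\theta^2=|r_1|(v_1-r_2v_2)^2+|r_2|(v_2-r_1v_1)^2=(1+|r_1r_2|)\,|v|_\theta^2,
\end{equation}
so the environment is dampening. If $r_1r_2>0$, take $\kappa_i=|r_i|$ and
\[
\Gamma=\kappa_1\alpha_2x_1+\kappa_2\alpha_1x_2+\kappa_1r_2x_1x_2 .
\]
Theorem \ref{main} gives cancellation in the dampening cases. In the other cases Theorem \ref{pure} shows that cancellation fails, so they are not dampening. \textbf{Q.E.D.}

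\subsection{The exact rate and the distribution of beliefs}

Consider a scalar environment with the following properties.

\begin{itemize}
\item[(S1)] $B(\theta,\cdot)$ is nonincreasing. Its derivative is continuous on $\Theta\times X$ and Lipschitz in $x$ uniformly in $\theta$, and $r<0$ almost surely.
\item[(S2)] The density $f$ of $z^*$ is positive and Lipschitz on an interval $[\underline x,\overline x]$, and zero elsewhere.
\end{itemize}
Such an environment is regular and dampening. Define
\[
J=\int_{\underline x}^{\overline x}f^{1/3},\qquad \Delta(x)=\frac{J}{Kf(x)^{1/3}} .
\]

\begin{theorem}\label{rate}
Assume (S1) and (S2).

(i) There is $\overline c$ such that $\|z-z^*\|\leq\overline cK^{-3/2}$ in every equilibrium, for all large $K$.

(ii) Suppose also that $r$ is bounded away from zero on the games whose Nash outcome lies in some neighborhood of $\overline x$, or of $\underline x$. Then there is $\underline c>0$ such that $\|z-z^*\|\geq\underline cK^{-3/2}$ in every equilibrium, for all large $K$.

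(iii) Along every sequence of equilibria with $K\to\infty$,
\[
\sup_{0\leq t\leq1}\left|\lambda\left\{C:\frac{Q_C(z)-z}{\Delta(z^*)}\leq t-\frac12\right\}-t\right|\longrightarrow0\quad\text{in $P$-probability.}
\]
\end{theorem}

Part (iii) says that beliefs in most games are spread uniformly over an interval of length $\Delta(z^*)$ around the true outcome. Individuals nearly agree on how wide categories should be, and disagree on where their boundaries fall.

The exponent $3/2$ comes from extreme games. Everybody's highest prototype is an average over a class of width of order $1/K$. In the games with the very highest outcomes, everybody therefore errs in the same direction. These games have probability of order $1/K$ and contribute $K^{-3}$ to the squared departure from Nash play. Part (i) shows that all other games together contribute no more than this order.

\section{Applications}

\subsection{Beauty contests and matching pennies}

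In the beauty contest of JW, $B(\theta,x)=(1-r)\theta+rx$ with $0<r<1$. Let $\theta$ have a density on a compact interval. The multiplier exceeds one. By Theorem \ref{pure} there is a pure equilibrium for every $K$, and these equilibria depart from Nash play by the order $1/K$.

Consider next their matching pennies games, with a parameter $\theta$ that has a density on $[0,2]$:
\[
\begin{array}{c|cc}
&L&R\\\hline
U&(1+\theta,0)&(0,1)\\
D&(0,1)&(1,0)
\end{array}
\]
Add logit payoff shocks of any fixed size $\varepsilon>0$, and let $\psi$ be the logistic function. Given a forecast $x$ of the probability of the opponent's first action, the probabilities of $U$ and of $L$ are
\[
b_1(\theta,x)=\psi\Big(\frac{(2+\theta)x-1}{\varepsilon}\Big),\qquad
b_2(x)=\psi\Big(\frac{1-2x}{\varepsilon}\Big).
\]
The Nash value $z_1^*$ is the unique solution of $x=b_2(b_1(\theta,x))$. By the implicit function theorem, $z_1^*$ and $z_2^*=b_2^{-1}(z_1^*)$ have nonvanishing derivatives in $\theta$. The environment is therefore regular, and each slope $r_i(\theta)$ is a continuous function of $z_i^*(\theta)$. Since $r_1>0>r_2$, identity (\ref{loop}) shows that the environment is dampening. Errors always cancel, for both roles.

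\subsection{Strategic substitutes with few categories}

The results of this subsection are not asymptotic. The first shows that no finite or countable mixture of partitions can be an equilibrium, whether or not classes are intervals and best replies are linear.

\begin{proposition}\label{atomless}
Consider a regular scalar environment. Suppose that $B(\theta,\cdot)$ is strictly decreasing for all $\theta$ in a connected set $\Theta_0$ that has probability one and lies in the support of $\theta$. If $K\geq2$, then in every equilibrium each partition is used by a set of individuals of measure zero.
\end{proposition}

\textbf{Proof.} If $D_K(z)=0$, forecasts are correct, so $z=z^*$ takes at most $K$ values. This is impossible. By Lemma \ref{basic}, a partition therefore determines its list up to order, and it suffices to show that $\lambda$ has no atom.

Let $t$ be a cutoff of an optimal list $C_0$, that is, the midpoint of two adjacent prototypes. By Lemma \ref{basic}, $P(z=t)=0$, while $P(z<t)$ and $P(z>t)$ are positive. Let $Q_C^+(t)$ and $Q_C^-(t)$ be the largest and smallest points of $C$ nearest to $t$, and put
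\[
H^\pm(\theta)=\int B(\theta,Q_C^\pm(t))\,d\lambda(C).
\]
These functions are continuous, and $H^+\leq H^-$ on $\Theta_0$. By (\ref{eq}) and monotonicity, almost surely,
\begin{equation}\label{cut}
z>t\ \Rightarrow\ H^+(\theta)>t,\qquad\qquad z<t\ \Rightarrow\ H^-(\theta)<t .
\end{equation}
Thus the closed sets $\{H^+\geq t\}$ and $\{H^-\leq t\}$ cover the support of $\theta$, and both meet $\Theta_0$. If $C_0$ were an atom, we would have $H^+<H^-$ on $\Theta_0$. The two sets would then be disjoint on $\Theta_0$, contradicting connectedness. \textbf{Q.E.D.}

\medskip
Now let $B(\theta,x)=\alpha(\theta)+r(\theta)x$ with $r\leq0$, so that $z-z^*=ru$ exactly. Write $\langle v,v'\rangle_r=E[|r|vv']$, and $\|\cdot\|_r$ for the associated seminorm. A \emph{population of forecasts} is a bounded, jointly measurable family $(q_\tau)$, indexed by a probability space, in which each $q_\tau$ takes at most $K$ values. Define
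\[
V=\int\|q_\tau-z^*\|^2d\tau+\Big\|\int q_\tau\,d\tau-z^*\Big\|_r^2 .
\]
This criterion is convex under mixing of populations.\footnote{It resembles the criteria used to train diverse ensembles of predictors (Liu and Yao, 1999). The estimate in part (ii) below follows the approachability argument of Blackwell (1956).}

\begin{proposition}\label{linear}
Consider a scalar environment with linear best replies and $r\leq0$. Fix $K$.

(i) The equilibrium outcome $z$ is almost surely unique. The equilibrium populations of forecasts are exactly the minimizers of $V$.

(ii) Let a first cohort use any $X$-valued forecast $q^1$. Let cohort $t+1$ use a forecast $q^{t+1}$ that optimally clusters the historical average $z^t=t^{-1}\sum_{k\leq t}B(\theta,q^k)$. Then
\[
\|z^t-z\|\leq\max|r|\,\diam(X)/\sqrt t .
\]

(iii) If $r=-\rho<0$ is constant, $z^*$ is uniform on $[0,1]$ and $K\geq2$, then
\[
\|z-z^*\|^2\leq\frac{2K-1}{2\rho(K-1)^2}\cdot\frac{\rho^2}{12K^2},
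\]
whereas any common forecast with $K$ values produces a squared departure of at least $\rho^2/(12K^2)$.
\end{proposition}

\textbf{Proof.} (i) Fix an equilibrium, which exists by Proposition \ref{exist}, and let $A=\int\|q-z^*\|^2d\lambda$. Use primes for any other population. Its excess error in predicting $z$ is
\begin{equation}\label{slack}
\sigma:=\int\|q'_\tau-z\|^2d\tau-D_K(z)=A'-A+2\langle u',u\rangle_r-2\|u\|_r^2\ \geq0 .
\end{equation}
Hence $V'-V=\sigma+\|u'-u\|_r^2$. Every equilibrium therefore minimizes $V$. Any minimizer has $ru'=ru$ and $\sigma=0$. So it generates the outcome $z$, and almost all of its members cluster $z$ optimally.

(ii) Let $q$ be an equilibrium forecast. Add the inequalities $\|q^{t+1}-z^t\|^2\leq\|q-z^t\|^2$ and $\|q-z\|^2\leq\|q^{t+1}-z\|^2$, and integrate over $\lambda$. This gives $E[(q^{t+1}-\bar q)(z^t-z)]\geq0$. With $S_t=\sum_{k\leq t}(q^k-\bar q)$ we have $z^t-z=rS_t/t$, so $\langle q^{t+1}-\bar q,S_t\rangle_r\leq0$. By induction $\|S_t\|_r^2\leq t\max|r|\diam(X)^2$, which yields the claim.

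(iii) Let $q'_\tau$ round $z^*$ to the grid $(\mathbb Z+\tau)/(K-1)$, with $\tau$ uniform on $[0,1]$. Almost every such forecast has $K$ values, $u'=0$, and $A'=1/(12(K-1)^2)$. Also $A\geq D_K(z^*)=1/(12K^2)$. By (\ref{slack}), $2\rho\|u\|^2\leq A'-A$, which gives the bound. A common forecast $q$ produces the squared departure $\rho^2\|q-z^*\|^2\geq\rho^2D_K(z^*)$. \textbf{Q.E.D.}

\medskip
Part (iii) shows that the effect does not need many categories. With $K=7$ and $\rho=0.9$, the squared departure from Nash play is less than $21\%$ of what any common partition would produce. Part (ii) shows that nobody has to randomize. Each cohort uses one partition, and the required diversity builds up across cohorts.

\subsection{The linear model of Jehiel and Weber}

In the substitutes model of JW, the best reply is
\[
B(\mu,x)=a_0+\mu a_1+\mu a_2x,\qquad \mu\in[-1,0],\quad 0<a_2<1,\quad a_1\neq-a_0a_2,
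\]
where $\mu$ has a density with full support. Take for $X$ a symmetric interval large enough to be mapped into itself. The Nash action $(a_0+\mu a_1)/(1-\mu a_2)$ has a nonvanishing derivative, so the environment is regular.

Consider symmetric equilibria with $K\geq2$. By Proposition \ref{linear}, aggregate play is unique, is characterized by the minimization of $V$, and is learned from any starting point. By Proposition \ref{atomless} with $\Theta_0=[-1,0)$, a continuum of partitions is used. They are interval partitions up to null sets: by (\ref{cut}), $\{z>t\}=\{H^+>t\}$ almost surely for every cutoff $t$, and $H^+$ is affine in $\mu$. If the density of $\mu$ is positive and Lipschitz, all three parts of Theorem \ref{rate} apply.

The picture changes if the two roles are separate populations. Then
\[
\Gamma=(a_0+\mu a_1)(x_1+x_2)+\mu a_2x_1x_2
\]
is a convex potential, so there is a pure equilibrium. In it the two roles must use different partitions. Indeed, suppose they shared one. On a class with mean parameter $m$, the two prototypes would satisfy $\beta_1-\beta_2=-ma_2(\beta_1-\beta_2)$ and hence coincide. The equilibrium would be symmetric, contrary to Proposition \ref{atomless}. The reason for the change is that two negative slopes form a positive feedback loop. The multiplier has the eigenvalue $1/(1-|\mu|a_2)>1$ for $\mu<0$.

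\section{Conclusion}

Whether the errors of categorical thinkers are correlated is determined in equilibrium. In regular environments with a contracting multiplier, individually optimal and fine categories must be arranged so that almost all of the error is idiosyncratic. This provides a foundation for Muth's assumption that needs neither independent information nor a fringe of rational agents. With a convex potential, the same cognitive procedure is compatible with errors that are entirely common.

Several questions remain. The proofs use global clustering and the squared Euclidean distance, and do not cover local clustering or the Kullback--Leibler divergence. Smoothness excludes finite games without payoff perturbations. Finally, dampening is proved necessary only in the two classes of Corollary \ref{iff}.

\section*{Appendix}

The letters $c,c'$ denote positive constants that depend only on the environment and may change from line to line.

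\medskip\noindent\textbf{Proof of Lemma \ref{basic}.}
Any rule that assigns each game to a nearest prototype attains $D_K(Y)$. Under any such rule $E[Y-\beta;\text{class of }\beta]=0$, since otherwise moving $\beta$ would lower the error. This gives (i). Suppose that $\beta\neq\beta'$ are both nearest on an event $T$ of positive probability. Compare two rules that send $T$ to $\beta$ and to $\beta'$ and agree elsewhere. Subtracting gives $E[Y-\beta;T]=E[Y-\beta';T]=0$, a contradiction. This gives (ii). For (iii), an unused prototype could be moved to a point of the support of $Y$ outside $C$, which would lower the error. \textbf{Q.E.D.}

\medskip\noindent\textbf{Proof of Proposition \ref{exist}.}
I use joint distributions in the manner of Milgrom and Weber (1985), with weak topologies. Let $T(\theta,\lambda,x)\subset X$ be the nonempty compact convex set with support function
\[
p\mapsto\sum_j\int\max\{p\cdot B_j(\theta,\beta):\beta\text{ nearest to }x_j\text{ in }C\}\,d\lambda_j(C).
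\]
The integrands are bounded and upper semicontinuous in $(\theta,x,C)$, so $T$ has a closed graph. By Kakutani's theorem, $F(\theta,\lambda)=\{x:x\in T(\theta,\lambda,x)\}$ is nonempty, and $F$ also has a closed graph.

Consider probability measures $\nu$ on $\Theta\times X$ whose first marginal is the law of $\theta$. To $\lambda$ associate those $\nu$ that are carried by the graph of $F(\cdot,\lambda)$. There is at least one, by measurable selection. To $\nu$ associate those $\lambda$ that are carried by lists optimal for the $X_i$-marginals of $\nu$. Both correspondences have nonempty convex values and closed graphs. The Fan--Glicksberg theorem gives a fixed point $(\lambda,\nu)$.

Using the label, construct $z$ such that $(\theta,z)$ has law $\nu$. By Lemma \ref{basic}(ii) and Fubini's theorem, $T(\theta,\lambda,z)$ is almost surely the single point on the right of (\ref{eq}). So we have an equilibrium. In the scalar nonincreasing case, $x<x'$ implies $\max T(\theta,\lambda,x')\leq\min T(\theta,\lambda,x)$. Then $F$ is single-valued, and no label is needed. \textbf{Q.E.D.}

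\subsection*{Proof of Theorem \ref{main}}

The first lemma controls large prediction errors for arbitrary data.

\begin{lemma}\label{tails}
Let $Y$ take values in $X_i$, let $d=d_i$, and let $C$ be an optimal list of length $K$. Then:

(i) $D_K(Y)\leq cK^{-2/d}$;

(ii) for every finite set $N$,
\[
E\big[\dist(Y,C)^2;\ \dist(Y,N)\leq\tfrac12\dist(Y,C)\big]\leq c\,|N|\,K^{-1-2/d};
\]

(iii) for $L\geq1$, $E[\dist(Y,C)^2;\ \dist(Y,C)>LK^{-1/d}]\leq cL^{-d}K^{-2/d}$.
\end{lemma}

\textbf{Proof.} Partition $X_i$ into at most $\max\{1,K/2\}$ sets of diameter at most $cK^{-1/d}$. This gives (i).

In an optimal list of length $K+1$, at least $K/2$ prototypes share their set with another prototype. One of them, $\beta$, has a class of probability $p\leq2/K$. By Lemma \ref{basic}(i), reassigning that class to a neighbor $\beta'$ in the same set costs $p|\beta-\beta'|^2$. Hence, for all $K$,
\[
D_K(Y)-D_{K+1}(Y)\leq cK^{-1-2/d}.
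\]
Adding $N$ to $C$ lowers the error by at least three quarters of the expectation in (ii), and by at most $D_K(Y)-D_{K+|N|}(Y)$. This proves (ii).

The event in (iii) is empty unless $LK^{-1/d}<\diam X_i$. In that case apply (ii) to an $(LK^{-1/d}/2)$-net of $X_i$ with at most $cKL^{-d}$ points. \textbf{Q.E.D.}

\begin{lemma}\label{lin}
In an equilibrium of a regular environment, let $s^2=\sum_j\int|q_j-z_j|^2d\lambda_j$ and $R=z-z^*-Wu$. Then, almost surely,
\begin{equation}\label{bound}
|e|+|u|+|z-z^*|\leq cs .
\end{equation}
Along a refining sequence, the variables $s^2/h^2$ are uniformly integrable and $\|R\|=o(h)$.
\end{lemma}

\textbf{Proof.} Uniqueness and compactness make $z^*(\cdot)$ continuous, so $M$ is continuous and bounded. Uniformly in $\theta$,
\[
x-G(\theta,x)=(I-W(\theta))(x-z^*(\theta))+o(|x-z^*(\theta)|).
\]
Hence $|x-z^*(\theta)|\leq c|x-G(\theta,x)|$ near the graph of $z^*$. Away from that graph the same inequality holds by compactness. Equation (\ref{eq}) gives $|z-G(\theta,z)|\leq cs$, and Jensen's inequality gives $|e|\leq s$. This proves (\ref{bound}).

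By Lemma \ref{tails}(iii), $E[s^2;A]\leq n(L^2P(A)+c/L)h^2$ for all events $A$ and all $L\geq1$. So $s^2/h^2$ is uniformly integrable. By (\ref{bound}) and Lemma \ref{tails}(iii), so is $|q_j-z_j^*|^2/h^2$ under $P\otimes\lambda_j$. In particular $q_j-z_j^*\to0$ in probability. Expanding (\ref{eq}) around $z^*$ gives
\begin{equation}\label{rem}
|R|\leq\sum_j\int m(|q_j-z_j^*|)\,|q_j-z_j^*|\,d\lambda_j ,
\end{equation}
where $m$ is a bounded modulus of continuity, in the forecast, of the derivatives of the $B_j$. Uniform integrability now yields $\|R\|=o(h)$. \textbf{Q.E.D.}

\medskip
The next lemma says that a small change in the data cannot make them appreciably harder to cluster.

\begin{lemma}\label{usc}
Let finite measures $\nu_l$, carried by a fixed bounded subset of $\mathbb R^d$, converge weakly to $f\,dx$. If $K_l\to\infty$, then $\limsup_l K_l^{2/d}D_{K_l}(\nu_l)\leq Z(f)$.
\end{lemma}

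\textbf{Proof.} Fix $\varepsilon>0$. By (\ref{zador}) there is a set of $N$ points of the unit cube whose error for the uniform law is at most $(\zeta_d+\varepsilon)N^{-2/d}$. Let $\Lambda$ be its $\mathbb Z^d$-periodic extension, and let $\tau$ be uniform on the unit cube. By periodicity, for \emph{every} $x\in\mathbb R^d$ and $a>0$,
\begin{equation}\label{dither}
E_\tau\dist(x,a(\Lambda+\tau))^2\leq a^2(\zeta_d+\varepsilon)N^{-2/d}.
\end{equation}

Cover the bounded set by finitely many half-open grid cubes $A_k$ of side $\ell$, and let $p_k=\int_{A_k}f$. Choose $t_k>0$ with $\sum t_k<1$, and put $a_k=\ell\,(N/(t_kK_l))^{1/d}$. For each $k$, keep the points of $a_k(\Lambda+\tau)$ within distance $\sqrt d\,a_k$ of $A_k$. They include a nearest point to each $x\in A_k$. Their number is at most
\[
N(\ell/a_k+2\sqrt d+1)^d=(1+o(1))\,t_kK_l .
\]
So at most $K_l$ points are kept in all, for large $l$. Averaging over $\tau$, and using (\ref{dither}) and $\nu_l(A_k)\to p_k$, we obtain
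\[
\limsup_lK_l^{2/d}D_{K_l}(\nu_l)\leq(\zeta_d+\varepsilon)\,\ell^2\sum_kp_kt_k^{-2/d}.
\]
Let $(t_k)$ tend to the probability vector proportional to $(p_k^{d/(d+2)})$, and let $\varepsilon\to0$. (If $f=0$ the bound is already zero.) The right side tends to
\[
\zeta_d\,\ell^2\Big(\sum_kp_k^{d/(d+2)}\Big)^{(d+2)/d}=Z(f_\ell),
\]
where $f_\ell=p_k/\ell^d$ on $A_k$. As $\ell\to0$, $f_\ell\to f$ in $L^1$. For $\gamma=d/(d+2)$ we have $|f_\ell^\gamma-f^\gamma|\leq|f_\ell-f|^\gamma$, so H\"older's inequality on a bounded set gives $Z(f_\ell)\to Z(f)$. \textbf{Q.E.D.}

\medskip
Since the weights $w_i$ need not be constant, the comparison between $e$ and $u$ has to be made locally.

\begin{lemma}\label{key}
Along a refining sequence in a regular environment, for every $i$ and every cube $A\subset\mathbb R^{d_i}$,
\[
\limsup\,h^{-2}E\big[|e_i|^2-|u_i|^2;\ z_i^*\in A\big]\leq0 .
\]
\end{lemma}

\textbf{Proof.} Drop the index $i$. We may assume $P(z^*\in A)>0$, so that $Z_A:=Z(f\mathbf 1_A)>0$. It suffices to prove that, for every choice of one optimal list $C$ in each equilibrium of the sequence,
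\begin{equation}\label{local}
\limsup K^{2/d}E\big[|q-z|^2-|q-z^*|^2;\ z^*\in A\big]\leq0 .
\end{equation}
Indeed, the bound is then uniform over optimal lists. It can be integrated against $\lambda$, and (\ref{identity}) applies.

Pass to a subsequence that attains the upper limit and along which $|C\cap A|/K\to t$. Choose $\gamma>1/d$ with $\gamma(d-1)<1$. Let $\delta=K^{-\gamma}$, and let $F$ be a $\delta$-net of $\partial A$ with $O(\delta^{1-d})$ points. Then $\delta=o(K^{-1/d})$ and $|F|=o(K)$. If exactly one of two points $x,\beta$ lies in $A$, the segment between them meets $\partial A$, so
\begin{equation}\label{wall}
\dist(x,F)\leq|x-\beta|+\delta .
\end{equation}

\emph{Lower bound for the Nash data.} On $\{z^*\in A\}$, (\ref{wall}) gives
\[
\dist(z^*,(C\cap A)\cup F)\leq|q-z^*|+\delta .
\]
The set on the left has $(t+o(1))K$ points. By (\ref{zador}) and the triangle inequality in $L^2$,
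\begin{equation}\label{low}
\liminf K^{2/d}E\big[|q-z^*|^2;\ z^*\in A\big]\geq Z_A\,t^{-2/d}.
\end{equation}
If $t=0$ the right side is infinite, and (\ref{local}) follows from Lemma \ref{tails}(i). Assume now that $t>0$.

\emph{Upper bound for the actual data.} Let $S=\{z^*\in A\}\cup\{z\in A\}$, and let $\nu(\cdot)=P(\{z\in\cdot\}\cap S)$. By Lemma \ref{lin}, $z\to z^*$ in probability. Since $P(z^*\in\partial A)=0$, the measures $\nu$ converge weakly to $f\mathbf 1_Adx$.

Fix $t'\in(0,t)$, and let $C'$ be optimal for $\nu$ among sets of $\lfloor t'K\rfloor$ points. The set $(C\setminus A)\cup F\cup C'$ eventually has at most $K$ points. Outside $S$, its distance from $z$ is at most $|q-z|+\delta$, by (\ref{wall}). Optimality of $C$ therefore implies
\[
E\big[|q-z|^2;S\big]\leq D_{\lfloor t'K\rfloor}(\nu)+2\delta\|q-z\|+\delta^2 .
\]
The last two terms are $o(K^{-2/d})$. Apply Lemma \ref{usc} and let $t'\uparrow t$. Since $S$ contains $\{z^*\in A\}$,
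\[
\limsup K^{2/d}E\big[|q-z|^2;\ z^*\in A\big]\leq Z_A\,t^{-2/d}.
\]
Together with (\ref{low}), this proves (\ref{local}). \textbf{Q.E.D.}

\medskip\noindent\textbf{End of the proof of Theorem \ref{main}.}
Approximate each $w_i$ uniformly by positive functions that are constant on grid cubes. Since $\|e\|+\|u\|=O(h)$, Lemma \ref{key} gives
\[
E\big[|e|_\theta^2-|u|_\theta^2\big]\leq o(h^2).
\]
We have $e=(I-W)u-R$, so $u=Me+MR$, with $\|MR\|=o(h)$ by Lemma \ref{lin}. Let
\[
\gamma(\theta)=\min_{|v|=1}\big(|v|_\theta^2-|M(\theta)v|_\theta^2\big),
\]
which is almost surely positive. It follows that $E[\gamma|e|^2]=o(h^2)$. For $\eta>0$,
\[
\|e\|^2\leq\eta^{-1}E[\gamma|e|^2]+E[s^2;\gamma<\eta].
\]
By uniform integrability, the last term divided by $h^2$ is uniformly small when $\eta$ is small. Hence $\|e\|=o(h)$, and then $\|u\|=o(h)$ and $\|z-z^*\|=o(h)$.

Finally, $|D_{K_i}(z_i)^{1/2}-D_{K_i}(z_i^*)^{1/2}|\leq\|z_i-z_i^*\|=o(h)$. The remaining claims follow from (\ref{zador}) and (\ref{split}). \textbf{Q.E.D.}

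\subsection*{Proof of Theorem \ref{pure}}

(i) The argument is in the spirit of the pseudo-potentials of Dubey, Haimanko and Zapechelnyuk (2006). Let
\[
\Psi(\theta,x)=\tfrac12\sum_i\kappa_i|x_i|^2-\Gamma(\theta,x).
\]
By compactness there are lists $C_i\in X_i^{K_i}$ that minimize $E\min_{x\in C_1\times\dots\times C_n}\Psi(\theta,x)$. Let $q(\omega)$ be a measurable minimizer inside the expectation, and put $z=G(\theta,q)$. Then $q$ minimizes $E\Psi(\theta,q)$ over all profiles in which each $q_i$ takes at most $K_i$ values in $X_i$. For any other such $q_i'$, minimality and convexity give
\[
\frac{\kappa_i}{2}E\big[|q_i'|^2-|q_i|^2\big]\geq E\big[\Gamma(\theta,q_i',q_{-i})-\Gamma(\theta,q)\big]\geq\kappa_iE\big[z_i\cdot(q_i'-q_i)\big].
\]
That is, $\|q_i'-z_i\|\geq\|q_i-z_i\|$. So $C_i$ is optimal for $z_i$, and $q_i$ is almost surely a nearest prototype. By Lemma \ref{basic}(ii), $q_i=Q_{C_i}(z_i)$ almost surely, and we have a pure equilibrium.

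(ii) Suppose that $\|z-z^*\|=o(h)$ along a subsequence. By Lemma \ref{lin}, $\|Wu\|=o(h)$. Since $W$ is almost surely invertible, $u/h\to0$ in probability. Uniform integrability gives $\|u\|=o(h)$. But in a pure equilibrium $\bar q_i$ has at most $K_i$ values, so $\|u_i\|^2\geq D_{K_i}(z_i^*)$. This contradicts (\ref{zador}). \textbf{Q.E.D.}

\subsection*{Proof of Theorem \ref{rate}}

Here $h=1/K$, and $K$ is large. All estimates are uniform over equilibria and optimal lists.

\medskip\noindent\textbf{Step 1: all errors are $O(h)$.}
Let $g>0$ be the maximum of $\dist(x,C)$ over $x\in[\underline x,\overline x]$ and lists $C$ optimal for $z$. Let it be attained at $(x_0,C_0)$, and let $L$ be a Lipschitz constant of $B$ in $x$. Each $Q_C$ is nondecreasing. So if $z>z^*$, then for every optimal $C$,
\[
B(\theta,Q_C(z))\leq B(\theta,Q_C(z^*))\leq z^*+Lg .
\]
The case $z<z^*$ is symmetric. By (\ref{eq}), $|z-z^*|\leq Lg$ almost surely.

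The event $A=\{|z^*-x_0|\leq g/2\}$ has probability $p\geq c'g$. On $A$, $z$ lies in a fixed interval of length $(2L+1)g$. For $\eta\in(0,1)$, apply Lemma \ref{tails}(ii) to an $(\eta g/2)$-net of this interval with at most $c/\eta$ points. For every optimal $C$,
\[
E[\dist(z,C)^2;A]\leq\eta^2g^2p+ch^3/\eta .
\]
The same bound holds for $E[s^2;A]$, by averaging over $\lambda$. On $A$, (\ref{bound}) gives
\[
g/2\leq\dist(z^*,C_0)\leq cs+\dist(z,C_0).
\]
Hence $g^2p\leq c(\eta^2g^2p+h^3/\eta)$. Fixing $\eta$ small yields $g^2p\leq ch^3$, so $g\leq ch$. With (\ref{rem}) and (S1), we conclude that, almost surely,
\begin{equation}\label{sup}
|z-z^*|+|q-z^*|\leq ch,\qquad |R|\leq ch^2 .
\end{equation}

\noindent\textbf{Step 2: proof of (i).}
Extend $f$ outside $[\underline x,\overline x]$ by its endpoint values, and let $\varphi(x)=J^{-1}\int_{\underline x}^xf^{1/3}$. Then $\varphi$ maps $[\underline x,\overline x]$ onto $[0,1]$. Its derivative is Lipschitz and bounded away from zero and infinity, and $\Delta=h/\varphi'$.

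For a fixed integer $k_0$, let $N=K-2k_0-1$. Consider the $K$ points $\varphi^{-1}((k+\tau)/N)$, $-k_0\leq k\leq N+k_0$, with $\tau$ uniform on $[0,1]$. By (\ref{sup}), we can choose $k_0$ independently of $K$ so that $z$ lies between the extreme points. For each value of $z$, the distance to the nearest point on the $\varphi$-scale is then uniform on $[0,1/(2N)]$. Averaging over $\tau$,
\begin{equation}\label{up}
D_K(z)\leq(1+ch)\,\frac{E[\Delta(z^*)^2]}{12}=(1+ch)\,\frac{J^3h^2}{12}.
\end{equation}

Now let $C$ be optimal for $z$. In the coordinate $y=K\varphi(x)\in[0,K]$, put
\[
S_C(y)=K\varphi(Q_C(x))-y .
\]
By Step 1, $S_C$ is bounded and $Q_C(x)-x=(1+O(h))\Delta(x)S_C(y)$. Since $dx=\Delta\,dy$ and $\Delta^3f=J^3h^3$,
\[
E\dist(z^*,C)^2=(1+O(h))\,J^3h^3\int_0^KS_C(y)^2dy .
\]
The cutoffs of $C$ divide $[0,K]$ into $K$ possibly empty intervals. Their lengths $v_k$ are bounded and sum to $K$. Let $o_k$ be the distance, on the $y$-scale, from the midpoint of the $k$th interval to its prototype. The integral equals $\sum_k(v_k^3/12+v_ko_k^2)$. Using $v^3=(v-1)^2(v+2)+3v-2$, we obtain
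\begin{equation}\label{defect}
E\dist(z^*,C)^2=(1+O(h))\frac{J^3h^2}{12}\Big(1+\frac1K\sum_k\big[(v_k-1)^2(v_k+2)+12v_ko_k^2\big]\Big).
\end{equation}
Since $|q-z^*|\geq\dist(z^*,C)$, equations (\ref{identity}), (\ref{up}) and (\ref{defect}) give $\|e\|^2-\|u\|^2\leq ch^3$. Substituting $e=(1-r)u-R$ and using (\ref{sup}), we get
\[
E[(r^2-2r)u^2]\leq ch^3 .
\]
As $r\leq0$, it follows that $\|z-z^*\|\leq\|ru\|+\|R\|\leq ch^{3/2}$.

\medskip\noindent\textbf{Step 3: proof of (ii).}
By symmetry, assume that $r\leq-r_0<0$ when $z^*$ is near $\overline x$. By (\ref{defect}) and part (i), $D_K(z)\geq c'h^2$. Fix an optimal list. By (\ref{sup}), each class has probability at most $ch$ and contributes at most $ch^3$ to the error. Let $\beta$ be the highest prototype, and $p$ the probability of its class. I first show that $p\geq c'h$.

Pick $x\in[\underline x,\overline x]$ with $g<|x-\beta|\leq ch$. The prototype nearest to $x$ differs from $\beta$ and is within $ch$ of it. Reassigning the top class to that prototype costs at most $cph^2$ and frees one prototype.

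Some class $A_1$ other than the top one contributes at least $c'h^3$ to the error. Let $\beta_1$ be its prototype and $Y=z-\beta_1$. On $A_1$, $Y$ has mean zero and $|Y|\leq ch$. So
\[
E[Y^+;A_1]=\tfrac12E[|Y|;A_1]\geq c'h^2 .
\]
Giving $A_1\cap\{Y>0\}$ its own prototype saves
\[
\frac{E[Y^+;A_1]^2}{P(A_1\cap\{Y>0\})}\geq c'h^3 .
\]
Optimality requires $cph^2\geq c'h^3$, so $p\geq c'h$.

The mean of $z^*$ on an event of probability $p$ is at most $\overline x-p/(2\max f)$. Since $\beta$ is the mean of $z$ on the top class,
\[
\beta\leq\overline x-\frac{p}{2\max f}+\frac{\|z-z^*\|}{\sqrt p}.
\]
There are thus constants $\varepsilon,c_1>0$ with the following property. Either $\|z-z^*\|>\varepsilon h^{3/2}$, and we are done, or every optimal list has $\beta\leq\overline x-2c_1h$. In the second case $u\leq-c_1h$ on the event $\{z^*>\overline x-c_1h\}$, which has probability at least $c'h$. On that event,
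\[
z-z^*=ru+R\geq r_0c_1h-ch^2 .
\]
Hence $\|z-z^*\|^2\geq c'h^3$.

\medskip\noindent\textbf{Step 4: proof of (iii).}
We have $\|\dist(z^*,C)\|\leq D_K(z)^{1/2}+\|z-z^*\|$. By (\ref{up}) and part (i), the sum in (\ref{defect}) is therefore $o(K)$. Fix $t\in(0,1)$ and $\varepsilon\in(0,1-t)$. All but $o(K)$ of the intervals are \emph{good}, meaning that $|v_k-1|\leq\varepsilon$ and $o_k\leq\varepsilon$. Good intervals that are followed by a good interval thus have total length $K-o(K)$.

Let $y$ lie in such an interval, with right endpoint $y_k$. On the $y$-scale, its prototype and the next one are at $y_k-\frac12+O(\varepsilon)$ and $y_k+\frac12+O(\varepsilon)$. Except at endpoints,
\[
S_C(y+t)-S_C(y)+t=(1+O(\varepsilon))\,\mathbf 1\{y+t>y_k\}.
\]
The indicator agrees with $\mathbf 1\{S_C(y)\leq t-\frac12\}$ outside a subset of length $O(\varepsilon)$ of the interval. Since $\varepsilon$ is arbitrary and $S_C$ is bounded,
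\begin{equation}\label{saw}
\frac1K\int_0^{K-1}\Big|S_C(y+t)-S_C(y)+t-\mathbf 1\{S_C(y)\leq t-\tfrac12\}\Big|\,dy\longrightarrow0,
\end{equation}
uniformly over optimal lists.

Next, $q\neq Q_C(z^*)$ requires that $|z-z^*|>\varepsilon h$, or that $z^*$ lies within $\varepsilon h$ of one of the $K-1$ cutoffs. This has probability at most $o(1)+c\varepsilon$. By (\ref{sup}), it follows that $E|q-Q_C(z^*)|=o(h)$. Theorem \ref{main} gives $\|u\|=o(h)$. Hence
\[
E\Big|\int Q_C(z^*)\,d\lambda-z^*\Big|=o(h).
\]
The density of $y^*=K\varphi(z^*)$ lies between $c'/K$ and $c/K$ on $[0,K]$. Therefore
\[
\frac1K\int_0^K\Big|\int S_C(y)\,d\lambda(C)\Big|\,dy\longrightarrow0 .
\]
Integrating (\ref{saw}) against $\lambda$ now shows that $\lambda\{C:S_C(y^*)\leq t-\frac12\}\to t$ in probability, for each $t\in(0,1)$.

Finally, $(q-z)/\Delta(z^*)-S_C(y^*)\to0$ in $P\otimes\lambda$-probability. The limit distribution function is continuous, so the same convergence holds for $(q-z)/\Delta(z^*)$. By monotonicity in $t$, it is uniform on $[0,1]$. \textbf{Q.E.D.}

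\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bennett, W. R. (1948). Spectra of quantized signals. \emph{Bell System Technical Journal} 27.
\item Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics} 6.
\item Branch, W. A. and G. W. Evans (2006). Intrinsic heterogeneity in expectation formation. \emph{Journal of Economic Theory} 127.
\item Bucklew, J. A. and G. L. Wise (1982). Multidimensional asymptotic quantization theory with $r$th power distortion measures. \emph{IEEE Transactions on Information Theory} 28.
\item Dubey, P., O. Haimanko and A. Zapechelnyuk (2006). Strategic complements and substitutes, and potential games. \emph{Games and Economic Behavior} 54.
\item Fehr, E. and J.-R. Tyran (2008). Limited rationality and strategic interaction: the impact of the strategic environment on nominal inertia. \emph{Econometrica} 76.
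\item Graf, S. and H. Luschgy (2000). \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730, Springer.
\item Haltiwanger, J. and M. Waldman (1985). Rational expectations and the limits of rationality: an analysis of heterogeneity. \emph{American Economic Review} 75.
\item Hellwig, C. and L. Veldkamp (2009). Knowing what others know: coordination motives in information acquisition. \emph{Review of Economic Studies} 76.
\item Hong, L., S. E. Page and M. Riolo (2012). Incentives, information, and emergent collective accuracy. \emph{Managerial and Decision Economics} 33.
\item Jehiel, P. (2005). Analogy-based expectation equilibrium. \emph{Journal of Economic Theory} 123.
\item Jehiel, P. and G. Weber (2025). Endogenous clustering and analogy-based expectation equilibrium. \emph{Review of Economic Studies}, doi:10.1093/restud/rdaf054.
\item Liu, Y. and X. Yao (1999). Ensemble learning via negative correlation. \emph{Neural Networks} 12.
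\item Milgrom, P. and R. Weber (1985). Distributional strategies for games with incomplete information. \emph{Mathematics of Operations Research} 10.
\item Muth, J. F. (1961). Rational expectations and the theory of price movements. \emph{Econometrica} 29.
\item Panter, P. F. and W. Dite (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. \emph{Proceedings of the IRE} 39.
\item Schuchman, L. (1964). Dither signals and their effect on quantization noise. \emph{IEEE Transactions on Communication Technology} 12.
\item Spiegler, R. and S. Waizmann (2026). Cross-validation equilibrium. arXiv:2606.12571.
\item Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Transactions on Information Theory} 28.
\end{list}}

\end{document}
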